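# A Ranking of the Formulations for the Network Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bui, Gendron and Carvalho catalogued twelve mixed integer formulations of the network pricing problem. We rank them by the length of their shortest branch-and-cut proofs, allowing arbitrary disjunctions on the flow variables but no new variables. We assume path-based preprocessing and the variable bounds that underlie the big-M parameters. The formulations then fall into exactly eight classes, ordered by the presence of three features: path variables, node potentials and direct linearization. Each feature can shorten a proof of optimality from exponential to linear length. Conversely, a formulation simulates any other whose features it contains, at an additive cost polynomial in the size of the instance and the number of enumerated paths. The dependence on the number of paths is unavoidable. On some single-commodity instances with $m$ tolled arcs, eight formulations have no root gap, while the other four need $2^{m^{\Omega(1)}}$ steps to bound the revenue within a factor $m^{1-\varepsilon}$.

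## 1 Introduction

In the network pricing problem (NPP), a leader owns some arcs of a network and charges tolls on them. Each follower travels on a cheapest path, and the leader seeks the tolls that collect the most revenue. The usual exact method writes this bilevel program as a mixed integer linear program (MILP) and applies branch-and-cut. There are many ways to write the MILP. We ask which of these choices a solver can make up for by branching and cutting well, and which it cannot.

### 1.1 Related Literature

The NPP is due to Labbé et al. [17], and its multi-commodity MILP to Brotcorne et al. [6]. Didi-Biha et al. [12] studied path formulations, and Dewez et al. [11] tightened the big-M parameters. Bui et al. [7] arranged these models into a catalog of twelve formulations and compared them experimentally. The four that combine complementary slackness with direct linearization were by far the slowest.

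On the theoretical side, Roch et al. [20] showed that the natural upper bound for one commodity has a logarithmic worst-case gap. Kleinert et al. [16] and Pacheco et al. [18] strengthened bilevel reformulations with valid inequalities. We know of no earlier comparison of the catalog in terms of proof length.

Lower bounds for cutting planes and general branching on other problems were obtained by Pudlák [19], Dash [10], Dadush and Tiwari [9], and Gläser and Pfetsch [14]. The closest work in spirit is that of Bodur et al. [5], who showed that additional variables can make split cuts stronger.

We borrow three techniques. Our simulation uses the disjunctive cuts of Balas [2]. The search for a half-finished sum on an expander follows the width method of Ben-Sasson and Wigderson [4]. Section 4 adapts the matching sunflowers of Cavalar et al. [8], with errors removed line by line as in Garg et al. [13].

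### 1.2 Contribution and Paper Organization

In the first part of this work, we decide for every ordered pair of formulations whether the first simulates the second (Theorems 6 and 12). The permitted overhead is polynomial in the size of the instance and the number of enumerated paths. The answer depends only on the variables of the two formulations, and not on the optimality condition. The separations concern proofs of exact optimality. They hold on acyclic networks in which each commodity has a bounded number of relevant paths, so all twelve formulations have linearly many variables and constraints.

In the second part, we consider a commodity with too many paths to enumerate. Here the optimality condition does matter, even for very rough bounds (Theorem 16).

Section 2 describes the formulations and the model of branch-and-cut. Section 3 establishes the ranking. Section 4 treats commodities with many paths.

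## 2 The Network Pricing Problem

We recall the problem in Section 2.1 and the catalog in Section 2.2. Proofs are defined in Section 2.3.

### 2.1 Problem Formulation

A directed graph has arc costs $c_a>0$. The leader sets a toll $T_a\ge0$ on each tolled arc, and we put $T_a=0$ on toll-free arcs. Commodity $k$ has an origin $o^k$, a destination $d^k$, a demand $\eta^k$ and at least one toll-free path. It takes a shortest path for the costs $c+T$, with ties broken in favor of the leader. We write OPT for the maximum revenue.

A path is *bilevel feasible* if it is shortest for some $T$. Let $P^k$ be the set of all such paths of commodity $k$. Their union is the *processed graph* $G^k$, with arc set $A^k$. We do not contract toll-free chains, and we allow different paths to have equal costs.

### 2.2 Single-level Reformulations

A formulation has one *block* of constraints per commodity, written on $G^k$ and $P^k$. The blocks share only $T$. We omit the index $k$ and write $x_a$ for the flow on any arc.

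- **Primal.** Either $x$ is a unit flow, or there are path variables $z_p\ge0$ with $\sum_p z_p=1$ and $x_a=\sum_{p\ni a}z_p$. We call $x$ or $z$ the *flow variables*.
- **Dual.** Either there are potentials with $\lambda_i-\lambda_j\le c_a+T_a$ for each arc $a=(i,j)$, and $L$ stands for $\lambda_o-\lambda_d$. Or there is a variable $L$ with $L\le c(p)+T(p)$ for $p\in P$.
- **Linearization.** The direct method has variables $t_a$ with $0\le t_a\le M_ax_a$ and $0\le T_a-t_a\le N_a(1-x_a)$, and $\tau$ stands for $\sum_a t_a$. The substitution method has a variable $\tau$ with $c\cdot x+\tau=L$.
- **Optimality.** Strong duality, used only with the direct method, is $c\cdot x+\sum_a t_a=L$. Complementary slackness is
$$\lambda_i-\lambda_j\ge c_a+T_a-R_a(1-x_a)\qquad\text{or}\qquad L\ge c(p)+T(p)-S_p\,\phi_p .$$
Here $\phi_p=1-z_p$ if there are path variables. Otherwise $\phi_p=\sum_{a\in p}(1-x_a)$, and $p$ may be any elementary path of $G^k$.

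The objective is $\sum_k\eta^k\tau^k$. The *signature* $\operatorname{sig}(F)\subseteq\{z,\lambda,t\}$ records which of these variables a formulation $F$ has. Table 1 uses the labels of [7].

| Signature | Strong duality | Complementary slackness |
|---|---|---|
| $z,\lambda,t$ | PASTD | PACS1 |
| $\lambda,t$ | STD | CS1 |
| $z,t$ | PVF | PCS1 |
| $z,\lambda$ | | PACS2 |
| $t$ | VF | VFCS1 |
| $\lambda$ | | CS2 |
| $z$ | | PCS2 |
| none | | VFCS2 |

*Table 1: Signatures of the twelve formulations.*

Let $\underline\lambda_i$ and $\overline\lambda_i$ be the distances from $i$ to $d$ in $G^k$ for $T=0$ and $T=N$, respectively.

**Assumption 1.** $M_a^k$ is at least the largest toll that commodity $k$ can pay on $a$, and $N_a\ge\max_kM_a^k$, with $N_a=0$ on toll-free arcs. As in [7],
$$R_a\ge c_a+N_a-\underline\lambda_i+\overline\lambda_j,\qquad S_p\ge c(p)+N(p)-\underline\lambda_o .$$
Every formulation includes the bounds behind these formulas: $0\le T\le N$ and, if it has potentials, $\underline\lambda\le\lambda\le\overline\lambda$.

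The explicit bounds are an addition to [7], needed for the simulation. Our lower bounds also hold without them, since deleting constraints cannot shorten a proof.

**Lemma 2.** *Fix the flow variables of a block to a path $p\in P$. The block is satisfied if and only if the following hold:*

1. *the bounds and the dual constraints are satisfied;*
2. *$L=c(p)+T(p)$;*
3. *$t_a=T_ax_a$ for all tolled arcs or, under substitution, $\tau=T(p)$.*

*In that case $p$ is a shortest path.*

*Proof.* Direct linearization forces $t_a=T_ax_a$. Either optimality condition, with the dual constraints, forces $L=c(p)+T(p)$. Substitution then gives $\tau=T(p)$.

Conversely, conditions 1 and 2 make $p$ shortest in $P$, hence in the whole graph. Thus $t_a\le M_ax_a$, and the dual constraints along $p$ are tight. The big-M constraints of unused arcs and paths follow from the bounds and Assumption 1. ∎

### 2.3 Branch-and-Cut Proofs

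A *routing* chooses one path of $P^k$ for each $k$. A *solution* is a point that satisfies the constraints and whose flow variables encode a routing.

**Definition 3.** A *proof* is a sequence of lines $(D,I)$, where the *domain* $D$ is a set of routings and $I$ is a linear inequality in the variables of the formulation. Each line obeys one of four rules:

1. $I$ is a constraint of the formulation.
2. $I$ involves only flow variables and holds for every routing in $D$.
3. $I$ is implied, over the reals, by earlier lines whose domains contain $D$.
4. $I$ occurs in earlier lines whose domains together cover $D$.

The sequence *proves the bound $B$* if its last line is $\sum_k\eta^k\tau^k\le B$ on all routings. Its *size* is its number of lines.

A run of branch-and-cut gives such a proof. The domain of a node consists of the routings that meet its branching conditions. A split cut is derived on both sides of its disjunction and merged by rule 4. Coefficients are unrestricted, and unused constraints are not counted. The model excludes new variables, branching on tolls or potentials, and cuts that rely on an incumbent or on symmetry.

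**Lemma 4.** *A proof of size $S$ yields a list of at most $S^2$ inequalities with the following property. Each solution $\omega$ determines a sublist of "active" inequalities, which includes the final one. They hold at all solutions with the routing of $\omega$, and each of them is*

- *a constraint of the formulation, or*
- *an inequality in the flow variables, or*
- *implied by at most two earlier active inequalities.*

*Proof.* By induction, each line holds at all solutions whose routing is in its domain. A use of rule 3 with inconsistent premises therefore concerns no solution, and we discard it. In any other use, Farkas' lemma gives a nonnegative combination of the premises that implies the conclusion. Insert the partial sums of this combination before the conclusion, with the same domain. Call an inequality active if its domain contains the routing of $\omega$. ∎

## 3 Simulation and Separation

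Section 3.1 shows that a larger signature is never much worse. Section 3.2 builds one network for each of $t$, $\lambda$ and $z$. Section 3.3 shows that each network is hard without its variable.

### 3.1 Simulation

**Lemma 5.** *If an inequality holds at all solutions of a bounded number of blocks of bounded size, then it can be derived on all routings in $O(1)$ lines.*

*Proof.* For each choice of paths in these blocks, fix their flows by rule 2 and derive the inequality by rule 3. Then merge the cases by rule 4. ∎

**Theorem 6.** *Let $\operatorname{sig}(F')\subseteq\operatorname{sig}(F)$. Under Assumption 1, a proof of size $S$ in $F'$ gives a proof of the same bound in $F$ of size*
$$S+O\Big(\sum_k|P^k|\,\big(|P^k|+|A^k|\big)\Big).$$

*Proof.* Rewrite $F'$ and its proof in the variables of $F$. For this, substitute $x_a=\sum_{p\ni a}z_p$, $L=\lambda_o-\lambda_d$ and $\tau=\sum_at_a$ as needed. The objective and rules 2–4 are preserved, so it remains to derive the rewritten constraints.

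Fix commodity $k$ to a path of $P^k$. By Lemma 2, block $k$ of $F$ then implies every rewritten constraint of block $k$ of $F'$. We argue by cases as in Lemma 5, with $|P^k|$ cases and $O(|P^k|+|A^k|)$ constraints and flow variables.

This count omits the complementary slackness constraints of paths $p\notin P^k$. For such a path, rule 2 gives $\phi_p\ge1$. Its constraint then follows from $T\le N$ and $L\ge\underline\lambda_o$, and we derive the latter once per block. So we replace the constraint's line by the line $\phi_p\ge1$ and use these three inequalities wherever it was a premise. A merge of that constraint can be derived from them in the same way. ∎

### 3.2 Three Networks

Let $H$ be a cubic expander on $n$ vertices: every set of between $n/3$ and $2n/3$ vertices has $\Omega(n)$ boundary edges [15]. Orient its edges arbitrarily. We construct networks $\mathcal N_t$, $\mathcal N_\lambda$ and $\mathcal N_z$. Costs are zero unless stated, and will be made positive afterwards.

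Each edge $e=(k,k')$ carries one *gadget* in $\mathcal N_t$ and $\mathcal N_\lambda$, where we set $W=1$. In $\mathcal N_z$ it carries two gadgets, of *weights* $w=1$ and $w=\theta_e\in\{1,\dots,W\}$. Lemma 10 chooses $\theta$ and $W$.

**Gadget commodities.** Each gadget has its own commodity, of demand $\eta=20W$, with a toll-free arc of cost $U$ from origin to destination. Its *main paths* are listed below. The named arcs are tolled and have their own end nodes, and consecutive ones are joined by toll-free connectors. Shortcuts are toll-free.

- In $\mathcal N_t$, $U=2$. The main paths are $a_0b_0$ and $a_1b_1$.
- In $\mathcal N_\lambda$, $U=10$. The main paths are $a_0b_0f_ja_1b_1$ for $j\in\{0,1\}$. Shortcuts of cost 2 lead from the origin to the tail of $f_0$, and from the head of $f_1$ to the destination.
- In $\mathcal N_z$, $U=20W$. The main paths are $a_0f_i\,b\,f'_ja_1h$ for $i,j\in\{0,1\}$. Shortcuts of cost 1 lead from the origin to the tail of $f_0$, from the head of $f'_0$ to the tail of $h$, and from the head of $f_1$ to the tail of $f'_1$.

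**Vertex commodities.** A gadget on $(k,k')$ gives each endpoint a *stage*, which is a set of alternative arcs called *branches*. Its $a$-arcs go to $k$ and its $b$-arcs go to $k'$. These are the *shared* arcs. In $\mathcal N_\lambda$ and $\mathcal N_z$, each stage also has a new toll-free branch, of cost 3 and $1+w$ respectively. The *price* of a stage is the least cost plus toll of its branches.

Fix a linear order on the gadgets. Each vertex $k$ of $H$ has a commodity of demand 1, with a *chain* that passes through its stages in this order. Toll-free connectors join its origin to the first stage and the last stage to its destination.

- In $\mathcal N_t$ and $\mathcal N_z$, connectors join every head of one stage to every tail of the next. In $\mathcal N_\lambda$, these connections pass through a single *hub* node.
- In $\mathcal N_t$, the commodity also has a direct toll-free arc of cost 10. In $\mathcal N_\lambda$ and $\mathcal N_z$, it has a direct *private* tolled arc instead.

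**Adjusting the costs.** Add $20W$ to every gadget connector that leaves the head of a shared arc. Add $20W$ per skipped shared arc to the shortcuts and the direct arc of the gadget. All paths within a gadget grow by the same amount. A vertex commodity now never enters a gadget connector, because its toll-free path costs at most $12W$. A gadget commodity that leaves its gadget cannot return. Hence every $G^k$ has bounded size.

The network is acyclic. Number its nodes topologically and add to each arc the difference of the numbers of its ends. This makes the costs positive. Within each $G^k$, both adjustments only translate the potentials and $L$, so we ignore them.

**States.** Each gadget has two or four *states*, which fix its tolls and a main path.

- In $\mathcal N_t$, state $j$ puts toll 1 on $a_j,b_j$ and toll 2 on the other two arcs. The path is $a_jb_j$.
- In $\mathcal N_\lambda$, state $j$ prices the shared arcs in the same way. It puts 4 on $f_j$ and 9 on $f_{1-j}$. The path uses $f_j$.
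- In $\mathcal N_z$, state $(i,j)$ uses $f_i$ and $f'_j$, with toll 1. The arcs $f_{1-i}$ and $f'_{1-j}$ get $15W$. We put toll 1 on $a_0$ if $i=0$, on $a_1$ if $j=0$, and on $b$ if $i=j=1$. The other shared arcs get $3W$. The toll on $h$ brings the total to $U$.

In every state the main path is shortest and pays $U$. The two stage prices are both 1, except in $\mathcal N_z$, where they are $1+w\,ij$ for $k$ and $1+w(1-ij)$ for $k'$.

Let $\sigma$ assign a state to every gadget. In $\mathcal N_t$, each vertex commodity follows its cheapest branches. In the other networks it takes its private arc, whose toll we set to the sum of its stage prices.

All these tolls are positive. They are also strictly below $N$, except that a private toll in $\mathcal N_z$ may equal its bound. Indeed, a shared arc of $\mathcal N_t$ can carry toll 10, and a tolled gadget arc of the other networks can carry $U$. A private arc can carry the cost of the toll-free chain.

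**Lemma 7.** *These tolls and paths are optimal for every $\sigma$. The bound* OPT *has a proof of size $O(n)$ in* VF *on $\mathcal N_t$, in* CS2 *on $\mathcal N_\lambda$, and in* PCS2 *on $\mathcal N_z$.*

*Proof.* Let $\pi,\pi'$ be the stage prices of a gadget $g$, truncated at 10 in $\mathcal N_t$. A vertex commodity pays at most the sum of its stage prices. Put $r_g=2+w$ in $\mathcal N_z$ and $r_g=2$ otherwise. For arbitrary tolls,
$$\pi+\pi'+\eta\tau^g\le r_g+\eta U.\tag{1}$$
If $g$ follows a main path, then $\tau^g\le U$, and comparison with the shortcuts or the direct arc gives $\pi+\pi'\le r_g$. Otherwise $\tau^g\le U-1$ and $\pi+\pi'\le\eta$. Summing (1) gives a bound that every $\sigma$ attains.

For the short proofs, we add up $O(n)$ inequalities, each derived by Lemma 5.

In VF on $\mathcal N_t$, replace each price in (1) by the sum of the vertex commodity's $t$-variables on that stage. This sum is at most the price, and the left-hand sides add up to the objective.

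In CS2 on $\mathcal N_\lambda$, replace each price by the difference of the potentials at the hubs around the stage, counting the origin and destination as hubs. This difference is at most the price. The differences of commodity $k$ add up to $L^k\ge\tau^k$.

In PCS2 on $\mathcal N_z$, let $u$ be the variable of the main path with $i=j=1$. Let $v$ be the sum of the variables of the other three main paths. Then
$$\pi\le1+w(1-v),\qquad\pi'\le1+w(1-u),\qquad\tau^g\le U-(1-u-v).$$
Bound the revenue of each vertex commodity by the sum of these linear expressions over its stages. Since $w\le\eta$ and $u+v\le1$, each gadget contributes at most $r_g+\eta U$. ∎

### 3.3 Lower Bounds

We now consider the three complementary formulations: PACS2 on $\mathcal N_t$, PVF on $\mathcal N_\lambda$, and STD on $\mathcal N_z$. We first choose potentials that leave room to move.

Call a node $i$ of $G^k$ *frozen* if $\underline\lambda_i=\overline\lambda_i$. Given tolls, call it *loose* if it is not frozen and lies on no shortest $o^k$–$d^k$ path.

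**Lemma 8.** *Let $G^k$ be acyclic, and let the tolls be positive and at most $N$. There are feasible potentials that equal the distances to $d^k$ at all nodes that are not loose, and that satisfy strictly every dual constraint and bound involving a loose node.*

*Proof.* Start with the distances. If the distance from $i$ equals $\underline\lambda_i$, then a shortest path from $i$ is toll-free, so $i$ is frozen. Hence loose nodes lie strictly above their lower bounds.

A tight arc from a node on a shortest path leads to another such node. A tight arc from a frozen node leads to a node at distance $\underline\lambda$, which is frozen. So no tight arc enters the set of loose nodes from outside. Now lower the loose potentials by small positive amounts that strictly decrease along a topological order. ∎

Choose such potentials for each commodity, as a function of the tolls in its graph. By Lemma 2, each $\sigma$ gives an optimal solution $\omega_\sigma$.

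A vector $\mu$ that vanishes on the flow variables is a *move at $\sigma$* if $\omega_\sigma\pm\epsilon\mu$ are solutions for small $\epsilon>0$. A gadget *releases* $\mu$ if it has a state such that $\mu$ is a move whenever the gadget is in that state. A gadget is *near* an edge $e$ if its own edge has an endpoint in common with $e$.

Lemma 8 provides two kinds of moves. First, the potential of a loose node can change alone. Second, tolls strictly between their bounds can change in any direction that keeps the shortest paths of each commodity tied. The potentials on those paths then follow the distances, the other potentials stay fixed, and $t,\tau,L$ follow Lemma 2.

For a vertex $k$, let $\delta_k$ be the vector that raises $L^k$ and $\tau^k$ by one. If there are potentials, it raises $L^k$ through $\lambda^k_{o}$ alone. If there is a private arc, it raises $\tau^k$ through the toll and the $t$-variable of that arc. Thus $\delta_k$ increases the objective and affects only block $k$.

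**Lemma 9.**

*(a) In $\mathcal N_t$ and $\mathcal N_\lambda$, fix $\sigma$ and an edge $e=(k,k')$. Some move at $\sigma$ equals $\delta_k-\delta_{k'}$ plus a linear combination of vectors released by gadgets near $e$.*

*(b) In $\mathcal N_z$, let $E$ be a set of edges. Let $\alpha$ be orthogonal to all vectors released by gadgets near edges of $E$, and fix the states of the gadgets not on $E$. Then*
$$\alpha\cdot\omega_\sigma=\text{constant}+\sum_{g\text{ on }E}\Phi_g(\sigma_g),$$
*where a gadget of weight $w$ on $(k,k')$ satisfies*
$$\Phi_g(0,0)-\Phi_g(0,1)-\Phi_g(1,0)+\Phi_g(1,1)=w\,\alpha\cdot(\delta_k-\delta_{k'}).\tag{2}$$

*Proof.* (a) Let the gadget $g$ on $e$ be in state $j$. Raising the toll on $a_j$ and lowering the toll on $b_j$ gives a move, in which any private tolls follow the stage prices. Subtract $\delta_k-\delta_{k'}$ from it.

In $\mathcal N_t$, the remainder involves only these two tolls and unfrozen potentials at the ends of shared arcs of gadgets near $e$. Each such arc lies on no shortest path in one state of its gadget. In that state, each of these variables can change alone.

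In $\mathcal N_\lambda$, the remainder raises $T$ and $t^g$ on $a_j$ and lowers them on $b_j$. This is a move in state $1-j$, where it changes neither a stage price nor the length of a path of $g$.

(b) Every branch costs more than its stage price in some state of its gadget. So $\alpha$ vanishes on the unfrozen potentials of all branch ends in the chain of an endpoint $k$ of an edge of $E$. The other variables of $k$, including its private toll, equal a constant plus $\delta_k$ times the sum of its stage prices. The tolls and variables of a gadget depend only on its own state. This gives the additive form, and the stage prices contribute the right-hand side of (2).

It remains to show that the gadget's own variables contribute zero to (2).

- Each flow, and each $t$-variable of an $f$- or $f'$-arc, depends on $i$ alone or on $j$ alone. Its alternating sum is zero.
- The tolls of the $f$- and $f'$-arcs, and the potentials at their ends, can each change alone when the arc has toll $15W$. So $\alpha$ vanishes on them.
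- The remaining variables are an affine function of the tolls on $a_0,a_1,b$, and this function is the same in all four states. Each of these tolls equals $3W$ in some state. There, raising it and lowering the toll on $h$ is a move, because the shortcuts on shortest paths skip only arcs of toll 1. Hence $\alpha$ annihilates the linear part of the function. ∎

To use (2), we need weights that an inequality cannot neutralize by rescaling.

**Lemma 10.** *There are $W=2^{O(n^2)}$ and integers $\theta_e\in\{1,\dots,W\}$ with the following property. For any $r$ edges and nonzero reals $\Delta_e$, some $r$ of the $2r$ numbers $\Delta_e,\theta_e\Delta_e$ have pairwise distinct subset sums.*

*Proof.* Choose the $\theta_e$ independently and uniformly. Suppose that a maximal subfamily $y_1,\dots,y_s$ with distinct subset sums has $s<r$. By maximality, all $2r$ numbers are combinations of the $y_i$ with coefficients in $\{0,\pm1\}$. So there are linear forms $\ell_e,\ell'_e$ with such coefficients that satisfy
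$$\ell'_e(y)=\theta_e\,\ell_e(y),\qquad\ell_e(y)\ne0 .$$
These are $r$ homogeneous equations in fewer than $r$ unknowns, so one follows from its predecessors. Its form $\ell_e$ does not vanish on the solution space of the predecessors. Its $\theta_e$ is therefore determined by the forms and the earlier weights.

For fixed edges and forms, this has probability at most $r/W$. There are $2^{O(n^2)}$ choices of edges and forms, and a union bound completes the proof. ∎

**Lemma 11.** *Every proof of the bound* OPT *has size $2^{\Omega(n)}$ in* PACS2 *on $\mathcal N_t$, in* PVF *on $\mathcal N_\lambda$, and in* STD *on $\mathcal N_z$.*

*Proof.* Take the list of Lemma 4. For an inequality with coefficient vector $\alpha$, let $Z=\{k:\alpha\cdot\delta_k>0\}$. Say that the inequality *serves* $\sigma$ if it is active and tight at $\omega_\sigma$ and $n/3\le|Z|\le2n/3$. In that case $\alpha$ is orthogonal to every move at $\sigma$.

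We first show that every $\sigma$ is served. For small $\epsilon>0$, the point $\omega_\sigma+\epsilon\delta_k$ violates an active inequality exactly when that inequality is tight and $k\in Z$. All $n$ of these points violate the final inequality. At most one violates any given constraint, and none violates an active flow inequality. Consider the first active inequality violated by at least $n/3$ points. It is implied by at most two earlier ones, so fewer than $2n/3$ points violate it. It serves $\sigma$.

Now fix an inequality with $n/3\le|Z|\le2n/3$ and draw $\sigma$ uniformly. It suffices to show that $\sigma$ is served with probability $2^{-\Omega(n)}$.

Call a gadget *marked* if it releases a vector not orthogonal to $\alpha$. When $\sigma$ is served, each marked gadget avoids a particular state. These events are independent and have probability at most $3/4$ each.

Since $H$ is a cubic expander, we can select $\Omega(n)$ boundary edges of $Z$ such that no gadget is near two of them. If half of them have a marked gadget nearby, we are done. Otherwise, a set $E$ of $r=\Omega(n)$ boundary edges has none. Each edge $e=(k,k')$ in $E$ has
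$$\Delta_e:=\alpha\cdot(\delta_k-\delta_{k'})\ne0 .$$
In $\mathcal N_t$ and $\mathcal N_\lambda$, Lemma 9(a) now shows that the inequality serves no $\sigma$.

In $\mathcal N_z$, condition on the gadgets not on $E$. By Lemma 9(b), tightness prescribes a value $\beta$ for $X=\sum_g\Phi_g(\sigma_g)$. For four independent copies of $X$,
$$\Pr[X=\beta]^4\le\Pr[X_1-X_2-X_3+X_4=0].$$
By Lemma 10, there are $r$ gadgets whose numbers $w\Delta_e$ have distinct subset sums. Consider the four states of one of them. With probability $1/256$ they are $(0,0),(0,1),(1,0),(1,1)$, and contribute $w\Delta_e$. With the same probability they all equal $(0,0)$, and contribute zero.

Let $J$ be the set of these $r$ gadgets for which one of the two outcomes occurs. Given $J$ and the states of all gadgets outside $J$, the total vanishes with probability at most $2^{-|J|}$. The expectation of this bound is $(255/256)^r$. ∎

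**Theorem 12.** *Let $\operatorname{sig}(F')\not\subseteq\operatorname{sig}(F)$. For infinitely many $n$ there is an acyclic instance with $O(n)$ arcs and commodities, and with processed graphs of bounded size, such that under Assumption 1:*

- *$F'$ has a proof of the bound* OPT *of size $O(n)$;*
- *every proof of this bound in $F$ has size $2^{\Omega(n)}$.*

*Costs and demands are integers of $O(n^2)$ bits. If $F'$ has $t$ or $\lambda$ and $F$ lacks it, $O(\log n)$ bits suffice.*

*Proof.* Choose $\nu\in\operatorname{sig}(F')\setminus\operatorname{sig}(F)$ and take $\mathcal N_\nu$. On this network the overhead in Theorem 6 is $O(n)$. The formulation $F'$ simulates one with signature $\{\nu\}$, so Lemma 7 gives the upper bound. The formulation $F$ is simulated by one with the complementary signature, so Lemma 11 gives the lower bound. ∎

## 4 Commodities with Many Paths

By Theorem 6, the two columns of Table 1 are equivalent when paths are few. This section shows that the equivalence fails when paths are numerous. Section 4.1 gives the instance and Section 4.2 proves the lower bound.

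### 4.1 Tours and Colorings

Let $q$ be a large integer, $n=q^9$ and $\gamma=n^C$, where $C$ is a fixed positive integer. There is one commodity, of unit demand. The network has $\gamma$ *columns* of $n$ arcs each, called *items*, and *return arcs* $h_1,\dots,h_n$. These arcs are pairwise disjoint, and the head of $h_n$ is $d$. *Links* lead:

- from $o$ and the heads of $h_1,\dots,h_{n-1}$ to all tails in column 1;
- from all heads in each column to all tails in the next;
- from all heads in column $\gamma$ to the tails of all return arcs.

All these $m=\Theta(\gamma n^2)$ arcs are tolled and cost $1/m$. One toll-free arc $(o,d)$ costs $20n$. Charging the whole surplus on a cheapest path shows that $\mathrm{OPT}=20n-\underline\lambda_o$.

A *tour* $\sigma$ is a path that crosses the columns in $n$ rounds, uses each item once, and ends round $r$ with $h_r$. In a uniformly random tour, the rounds are assigned by independent uniform permutations, one per column. Every tolled arc lies on a tour, so $N_a\ge M_a\ge20n-1$.

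Define a solution $\omega_\sigma$ as follows. The items and links of $\sigma$ get toll 0, and the other links get $10n$. The arcs $h_1,\dots,h_{n-1}$ get toll 1. The toll on $h_n$, which is at least $19n$, brings the length of the tour to $20n$. Potentials are the remaining lengths along the tour. They are the distances to $d$, and apart from $\lambda_d$ they lie in $[19n,20n]$.

A *coloring* $\chi$ makes each item *low*, *rising* or *high*. Items of column 1 may not be high, and items of column $\gamma$ may not be low. A random coloring chooses independently and uniformly among the permitted colors.

Give the tail and head of an item the heights $(0,0)$, $(0,1)$ or $(1,1)$, according to its color. Give those of a return arc the heights $(1,0)$, and give $o$ height 0. We obtain $\omega_{\sigma,\chi}$ from $\omega_\sigma$ by two changes:

- subtract each node's height from its potential;
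- on items and return arcs, add the height of the head minus that of the tail to both $T_a$ and $t_a$.

The vector $\omega_{\sigma,\chi}-\omega_\sigma$ depends only on $\chi$. The objective at $\omega_{\sigma,\chi}$ exceeds the number of rising items.

A *pattern* makes one column rising, all earlier columns low and all later columns high. For a set $X$ of items, let $\sigma|X$ be its partition by rounds. A coloring *fits* a partition if it agrees with some pattern on each part. A part with one item imposes no condition.

**Lemma 13.** *Consider a constraint of* CS1, VFCS1, PACS1 *or* PCS1*, other than the dual and complementary slackness constraints indexed by the path $\sigma$. There is a set $X$ of at most two items such that $\omega_{\sigma,\chi}$ satisfies the constraint whenever $\chi$ fits $\sigma|X$.*

*Proof.* The flows and $L$ do not change, and $0\le t_a=T_a\le M_a$ on the tour. The potentials fall by at most one, so they stay within their bounds. This covers the linearization and the big-M constraints of unused arcs and paths.

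Across an unused link, the potential difference is at most $n+1\le10n$. A path through such a link costs at least $10n+18n>L$. So their dual constraints hold. Items, return arcs and the toll-free arc remain tight.

Finally, a link of the tour remains tight if its ends have equal heights. This always holds for links at $o$ or at a return arc. For a link between two items, it holds when their colors agree with a pattern. ∎

### 4.2 Persistence of the Gap

We use the spread lemma, which originates with Alweiss et al. [1]. The following form is a consequence of Bell [3, Theorem 3 and the proof of Lemma 10].

**Lemma 14.** *Let $0<\epsilon_0<1$ and $\kappa\ge144\log_2(2q/\epsilon_0)$. Let $X$ be a random set of at most $2q$ elements with $\Pr[Z\subseteq X]\le\kappa^{-|Z|}$ for all $Z$. Select each element independently with probability at least $1/3$. With probability at least $1-\epsilon_0$, the selected set contains a possible value of $X$.*

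There are at most $\Lambda=(2qn\gamma)^q$ partitions of sets of at most $q$ items. Set $\epsilon_0=8^{-q}/\Lambda$ and $\kappa=144\log_2(2q/\epsilon_0)=O(q\log q)$. The next lemma extends the argument of [8, Section 2] from matchings to rounds.

**Lemma 15.** *Let $E$ be a set of tours of probability at least $2^{-q}$. For $\sigma\in E$, let $X(\sigma)$ be a set of at most $2q$ items. There are a nonempty $E'\subseteq E$ and a set $X_0$ of at most $q$ items such that $Q=\sigma|X_0$ is the same for all $\sigma\in E'$, and*
$$\Pr_\chi\big[\chi\text{ fits }Q\text{ but fits no }\sigma|X(\sigma)\text{ with }\sigma\in E'\big]\le\epsilon_0 .$$

*Proof.* Label the items at random from $\{1,\dots,2q\}$. For each $\sigma$, the labels induce the partition $\sigma|X(\sigma)$ with probability at least $(2q)^{-2q}$. Fix a labeling that does so on a set $E_1\subseteq E$ of probability at least $2^{-q}(2q)^{-2q}$.

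Choose a maximal set $K$ with $\Pr[K\subseteq X(\sigma)\mid E_1]\ge\kappa^{-|K|}$. Let $E'$ consist of the tours in $E_1$ with $K\subseteq X(\sigma)$. By maximality, the set $X(\sigma)\setminus K$, for $\sigma$ uniform in $E'$, satisfies the hypothesis of Lemma 14. Moreover,
$$\Pr[E']\ge2^{-q}(2q\kappa)^{-2q}>(n/2)^{-q/2},$$
because $n=q^9>8(2q\kappa)^4$ for large $q$.

All tours of $E'$ partition $K$ by its labels. Let $X_0$ be the union of the parts with at least two items. Reveal the rounds of these items in a uniform tour, one at a time. Each item that is not first in its part must receive a prescribed round, which has conditional probability at most $1/(n-2q)\le2/n$. Thus $\Pr[E']\le(n/2)^{-|X_0|/2}$, and so $|X_0|\le q$.

Now fix the colors on $K$ so that they fit $Q$. For each label, choose a pattern that agrees with the items of $K$ bearing that label. Select an item outside $K$ if its color agrees with the pattern of its label. These selections are independent and have probability at least $1/3$. If all of $X(\sigma)\setminus K$ is selected, then $\chi$ fits $\sigma|X(\sigma)$. Lemma 14 completes the proof. ∎

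**Theorem 16.** *For every $\varepsilon>0$ there are $\delta>0$ and infinitely many single-commodity instances, with $m$ tolled arcs and one toll-free arc, such that under Assumption 1:*

- *every proof of the bound $m^{1-\varepsilon}\,\mathrm{OPT}$ in* CS1, VFCS1, PACS1 *or* PCS1 *has size at least $2^{m^\delta}$;*
- *the linear relaxation of each of the other eight formulations has value* OPT.

*Proof.* The other eight formulations contain the equation $\tau=L-c\cdot x$. Their relaxations satisfy $L\le20n$ and $c\cdot x\ge\underline\lambda_o$, which proves the second claim.

For the first claim, choose $C$ so that $m^{1-\varepsilon}\le\gamma/80$ for large $q$. The bound in question is then at most $n\gamma/4$. Since $m$ is polynomial in $q$, it suffices to show that the list of Lemma 4 has more than $2^{q-1}$ members. Suppose that it does not.

Let $s_\ell(\sigma)$ be the slack of the $\ell$-th inequality at $\omega_\sigma$. Let $b_\ell(\chi)$ be the increase of its left-hand side from $\omega_\sigma$ to $\omega_{\sigma,\chi}$. The inequality holds at $\omega_{\sigma,\chi}$ exactly when $b_\ell(\chi)\le s_\ell(\sigma)$.

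*Discarding colorings.* Let $Y_0$ be the set of colorings with at least $n\gamma/4$ rising items. For these, $\omega_{\sigma,\chi}$ violates the final inequality. By Hoeffding's inequality, the complement of $Y_0$ has probability at most $e^{-n\gamma/72}\le4^{-q}$.

Process the list in order. For each partition $Q$ of at most $q$ items, let $\beta_\ell(Q)$ be the least $\beta\in\mathbb R\cup\{-\infty\}$ such that
$$\Pr\big[\chi\in Y_{\ell-1},\ \chi\text{ fits }Q,\ b_\ell(\chi)>\beta\big]\le\epsilon_0 .$$
Obtain $Y_\ell$ from $Y_{\ell-1}$ by deleting these events, with $\beta=\beta_\ell(Q)$, for all $Q$. The last set $Y$ misses probability at most $4^{-q}+2^q\Lambda\epsilon_0=2\cdot4^{-q}$.

*Discarding tours.* We use two notions:

- $\sigma$ is *certified at $\ell$* if $\beta_\ell(\sigma|X)\le s_\ell(\sigma)$ for some $X$ with $|X|\le q$;
- $\sigma$ is *weakly certified at $\ell$* if, for some $X$ with $|X|\le2q$, every $\chi\in Y_{\ell-1}$ that fits $\sigma|X$ has $b_\ell(\chi)\le s_\ell(\sigma)$.

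Let $E_\ell$ be the set of tours that are weakly certified but not certified at $\ell$. We claim that $\Pr[E_\ell]<2^{-q}$. Otherwise, apply Lemma 15 to the witnessing sets, and let $\sigma^*$ maximize $s_\ell$ over $E'$. A coloring in $Y_{\ell-1}$ with $b_\ell(\chi)>s_\ell(\sigma^*)$ fits no $\sigma|X(\sigma)$ with $\sigma\in E'$. Hence $\beta_\ell(Q)\le s_\ell(\sigma^*)$, so $\sigma^*$ is certified, a contradiction.

More than half of the $(n!)^\gamma$ tours thus avoid every $E_\ell$. At most $2^{q-1}$ tours index a path constraint in the list. Fix a tour $\sigma$ that avoids every $E_\ell$ and indexes no such constraint.

*Induction.* We show that $\sigma$ is certified at every inequality active for $\omega_\sigma$. By the choice of $\sigma$, weak certification is enough. For a constraint, use Lemma 13. For a flow inequality, take $X=\varnothing$.

Any other active inequality $\ell$ is implied by at most two earlier ones. Let $X$ be the union of their certifying sets. A coloring in $Y_{\ell-1}$ that fits $\sigma|X$ fits both restrictions, and it has survived the deletions at both premises. So $\omega_{\sigma,\chi}$ satisfies the premises and therefore the conclusion.

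In particular, $\sigma$ is certified at the final inequality by a set $X$ of at most $q$ items. A random coloring fits $\sigma|X$ with probability at least $3^{-q}>2\cdot4^{-q}$, so some $\chi\in Y$ fits it. Then $\omega_{\sigma,\chi}$ satisfies the final inequality, which contradicts $\chi\in Y_0$. ∎

The factor $m^{1-\varepsilon}$ is nearly the largest possible for a statement covering all valid big-M parameters. With one unit-demand commodity and the smallest valid parameters, each $M_a$ is at most OPT. The root bound is then at most $m\cdot\mathrm{OPT}$.

## 5 Conclusion

When the bilevel feasible paths can be enumerated, the strength of a formulation under branch-and-cut is determined by its variables. Paths are the stronger primal representation, arcs are the stronger dual representation, and direct linearization is stronger than substitution. No two of these advantages compensate for the loss of the third. PASTD and PACS1 form the top class, and VFCS2 alone forms the bottom class. When paths are numerous, omitting the single strong duality equation can leave a near-linear gap that no short proof closes.

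These are worst-case statements about the shortest proof, which a solver may fail to find, and they do not predict running times on the instances of [7]. Two questions remain open: whether the separations of Theorem 12 survive a fixed optimality tolerance, and whether they occur on planar networks.
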